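# A short proof and a correction of the convergence rate for robust covariance-assisted tensor response regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Zhang (2024) stated a non-asymptotic error bound for a robust, decomposition-based estimator in tensor response regression with tensor t-distributed errors. We give a short, self-contained proof. Conditionally on the latent scales, the least squares residuals are exactly Gaussian, and every concentration bound for the estimators follows from one inequality for Gaussian norms. We work under the original moment, design and sample-splitting assumptions, with the population rank given and with constants that depend on the eigengap. The bound as printed also needs a restriction on the total dimension $p$ relative to the sample size $n$. We prove it when $\log p\le cn$ and the signal eigenvalues are simple, and when $\log p\le n^{1-\kappa}$ for some $\kappa>0$ and they may be repeated. Counterexamples show that neither restriction can be weakened, apart from the constants. If the correct eigenvector indices are supplied, the bound needs no upper limit on $p$.

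**Keywords and phrases:** Envelope method, Gaussian concentration, t-distributions, Tensor decomposition.

## 1. INTRODUCTION

Regression with an array-valued response arises in neuroimaging and other fields where one observation may have far more entries than there are subjects. Envelope methods [3, 5] reduce the dimension by tying the regression coefficient to the eigenspaces of the error covariance. Non-iterative versions rank the sample eigenvectors by an envelope score and keep the best ones [13, 9]. To accommodate outliers, [11] introduced a tensor t-distribution, together with weights that are inversely proportional to the squared norms of the residuals.

Wang and Zhang [10] combined these ideas in the covariance-assisted tensor low-rank (CATL) estimator. Consider a response of size $p_1\times\cdots\times p_M$, and put $p=\prod_m p_m$ and $p_{-m}=p/p_m$. Their Theorem 1 asserts that

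$$
\|\widehat B^{\rm CATL}-B\|_F=O\Big(\frac{C_M}{\sqrt n}+\max_m\sqrt{\frac{p_m}{np_{-m}}}+\sqrt{\frac{\log n}{p}}\Big)\tag{1}
$$

with probability at least

$$
1-C_1n^{-C_2}-C_3e^{-C_4C_M}-C_5\sum_{m=1}^M e^{-p_m}.\tag{2}
$$

The apparent obstacles are that the errors have no exponential moments, the residuals are dependent, and every weight depends on the whole sample.

This article makes three contributions, all under the assumptions of Section 5. Firstly, we remove these obstacles by a change of variables. The latent scales and the least squares fit are absorbed into a single $n\times n$ matrix of bounded norm. The heavy tails then enter only through Chebyshev's inequality, and the weights, covariances and coefficient are controlled by four applications of one Gaussian inequality. Secondly, we analyze the ranking of the scores, including the case of repeated signal eigenvalues. Thirdly, we show that (1)–(2) is false without an upper limit on $p$, so the printed theorem cannot be proved verbatim. We prove it when $\log p\le cn$ for simple signal eigenvalues, and when $\log p\le n^{1-\kappa}$ in general. These ranges are the largest possible, up to the constants.

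Section 2 fixes notation and records the Gaussian inequality. Sections 3 and 4 describe the model and the estimator. Section 5 states the results, Section 6 relates them to earlier work, and Section 7 concludes. The proofs are in the Supplementary Materials at the end of the article.

## 2. PREPARATIONS

### 2.1 Tensor notation

We identify a tensor $A\in\mathbb R^{p_1\times\cdots\times p_M}$ with its vectorization in $\mathbb R^p$. Its mode-$m$ matricization is $A_{(m)}\in\mathbb R^{p_m\times p_{-m}}$. Kronecker products $\bigotimes_m$ are taken in the order $m=M,\dots,1$. The symbol $\|\cdot\|$ denotes the Euclidean or operator norm, and $\|\cdot\|_F$ the Frobenius norm.

### 2.2 Tensor t-distribution

Let $\Sigma_1,\dots,\Sigma_M$ be positive definite and $\Sigma=\bigotimes_m\Sigma_m$. The centered tensor t-distribution with $\nu$ degrees of freedom [11] is the law of $z/\sqrt G$, where $z\sim N(0,\Sigma)$ and $G\sim\chi^2_\nu/\nu$ are independent.

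### 2.3 A Gaussian inequality

**Lemma 1.** *Let $Z$ be a $p\times n$ matrix with independent $N(0,\Sigma)$ columns, and let $L$ and $A$ be fixed matrices of compatible sizes. For $t\ge1$, with probability at least $1-2e^{-t}$,*

$$
\Big|\,\|LZA\|_F-\|L\Sigma^{1/2}\|_F\|A\|_F\Big|\le3\,\|L\Sigma^{1/2}\|\,\|A\|\sqrt t .
$$

This is standard; compare [7, Theorem 2.1]. An $\ell$-Lipschitz function $f$ of a standard Gaussian vector satisfies $P(|f-Ef|>\ell\sqrt{2t})\le2e^{-t}$ and $\operatorname{var}f\le\ell^2$ [1, Theorems 5.6 and 3.20]. For $f=\|LZA\|_F$ we may take $\ell=\|L\Sigma^{1/2}\|\|A\|$. The lemma follows because $(Ef^2)^{1/2}=\|L\Sigma^{1/2}\|_F\|A\|_F$ differs from $Ef$ by at most $\ell$.

## 3. MODEL

The observations are independent copies of $(Y,X)$ with

$$
Y=BX+z/\sqrt G,\qquad B=\sum_{r=1}^R\gamma_r\alpha_r^T,\qquad \gamma_r=\bigotimes_m\gamma_{mr},\qquad \Sigma_m\gamma_{mr}=\lambda_{mr}\gamma_{mr}.
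$$

Here $X\in\mathbb R^q$ is independent of $(z,G)$, $\alpha_r=(\alpha_{r1},\dots,\alpha_{rq})^T$, and the coefficient tensor is written as a $p\times q$ matrix. The $\gamma_{mr}$ are unit vectors and the $\gamma_r$ are orthonormal, as the projection formulas in [10, Section 3] require. We call the $\lambda_{mr}$ the *signal eigenvalues*. They are *simple* if each has multiplicity one in its $\Sigma_m$.

Let $\mu_{m1}\ge\dots\ge\mu_{mp_m}$ be the eigenvalues of $\Sigma_m$. For multi-indices $l=(l_1,\dots,l_M)$, define

$$
J_r=\{l:\mu_{ml_m}=\lambda_{mr}\text{ for all }m\},\qquad J=\bigcup_rJ_r,\qquad \widetilde R=|J|.
$$

Let $P_{mr}$ be the eigenprojection of $\Sigma_m$ for $\lambda_{mr}$, and put $\Pi_r=\bigotimes_mP_{mr}$. Any two of the $\Pi_r$ are equal or have orthogonal ranges. The projection $\Pi$ onto the sum of their ranges has rank $\widetilde R$ and satisfies $\Pi B=B$. Its range is the population target of the algorithm in [10]. For simple signal eigenvalues, $\Pi_r=\gamma_r\gamma_r^T$ and $\widetilde R=R$.

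## 4. THE DECOMPOSITION-BASED ESTIMATION METHOD

For a batch of $n$ observations, let $\mathbb Y\in\mathbb R^{p\times n}$ and $\mathbb X\in\mathbb R^{q\times n}$ be the data matrices. Put $H=\mathbb X^T(\mathbb X\mathbb X^T)^{-1}\mathbb X$. The least squares residuals $\widehat E_i$ are the columns of $\mathbb Y(I-H)$. With $\widehat\omega_i=p/\|\widehat E_i\|^2$ and $W=\operatorname{diag}(\widehat\omega_i)$, define

$$
\widehat B=\mathbb YW\mathbb X^T(\mathbb XW\mathbb X^T)^{-1},\qquad
\widehat\Sigma_m=\frac1{np_{-m}}\sum_{i=1}^n\widehat\omega_i\,(\widehat E_i)_{(m)}(\widehat E_i)_{(m)}^T .
$$

As in the theory of [10], $\widehat B$ comes from one batch and the $\widehat\Sigma_m$ from a second, independent batch. We take both to have size $n$; comparable sizes change only the constants.

Let $\widehat v_{m1},\dots,\widehat v_{mp_m}$ be orthonormal eigenvectors of $\widehat\Sigma_m$, in decreasing order of eigenvalue. For definiteness, the basis of each sample eigenspace is drawn uniformly at random. For a simple sample eigenvalue this only chooses a sign, which does not affect the estimator.

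The vectors $u_l=\bigotimes_m\widehat v_{ml_m}$ form an orthonormal basis of $\mathbb R^p$. The envelope score of $l$ is $\|\widehat B^Tu_l\|$. Let $\widehat J$ consist of the $\widetilde R$ indices with the largest scores. For a set $K$ of indices, put

$$
\widehat B_K=\sum_{l\in K}u_lu_l^T\widehat B,\qquad\text{so that}\qquad \widehat B^{\rm CATL}=\widehat B_{\widehat J}.
$$

## 5. THEORY

The numbers $M$, $q$, $R$ and $\nu$ are fixed. The assumptions are those of [10], with $c_1,\dots,c_6$ and $M_x$ positive constants.

- **(A1)** The eigenvalues of each $\Sigma_m$ lie in $[c_1,c_2]$. The restrictions of $\Sigma_m$ to $\operatorname{span}(\gamma_{m1},\dots,\gamma_{mR})$ and to its orthogonal complement have no common eigenvalue.
- **(A2)** In each batch, the eigenvalues of $n^{-1}\sum_iG_iX_iX_i^T$ lie in $[c_3,c_4]$.
- **(A3)** $|X_{ij}|\le M_x$ for all $i,j$.
- **(A4)** $c_5\le\alpha_{rk}\le c_6$ for all $r,k$.
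- **(A5)** $p_m/(np_{-m})\to0$ for all $m$.
- **(A6)** $\nu>4$.
- **(A7)** $\log(n)/p\to0$.

By (A1), each $P_{mr}$ has rank at most $R$, so $\widetilde R$ is bounded. Let $\Delta>0$ be a lower bound for the distance from any $\lambda_{mr}$ to any different eigenvalue of $\Sigma_m$. The generic constants $C,c>0$ depend only on $M,q,R,\nu,M_x,c_1,\dots,c_6$ and $\Delta$. The dependence on $\Delta$ is not displayed in [10], but it cannot be avoided (Remark 1 in Section S4).

In (A2) we have inserted the factor $n^{-1}$, which the discussion of this assumption in [10] presupposes. Since (A2) concerns random variables, we treat it as an event. A *failure probability* below is the probability that (A2) holds and the stated bound does not.

Put

$$
\delta=\sqrt{\frac{\log n}{p}},\qquad \varepsilon=\delta+\max_m\sqrt{\frac{p_m}{np_{-m}}}.
$$

Assumptions (A5) and (A7) are used only to ensure that $\varepsilon$ is below a small constant.

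**Theorem 1.** *Under (A1)–(A7), for every $t\ge1$, the bound*

$$
\|\widehat B_K-B\|_F\le C\big(\sqrt{t/n}+\varepsilon\big)\tag{3}
$$

*has failure probability at most $C/n+Ce^{-t}+2\sum_me^{-p_m}+\rho$ in each of the following cases:*

*(a) $K=J$, with $\rho=0$;*

*(b) $K=\widehat J$ and $t\ge\log p$, with $\rho=0$;*

*(c) $K=\widehat J$ and the signal eigenvalues are simple, with $\rho=4pe^{-cn}$;*

*(d) $K=\widehat J$, with $\rho=C\{\log(np)/n\}^{1/(2M)}$.*

**Corollary 1.** *Under (A1)–(A7), the statement (1)–(2) holds for every $C_M>0$ if either*

*(i) the signal eigenvalues are simple and $\log p\le cn$; or*

*(ii) $\log p\le n^{1-\kappa}$ for a fixed $\kappa\in(0,1)$, in which case $C_1$ and $C_2$ may depend on $\kappa$.*

*With no upper limit on $p$, it holds for $\widehat B^{\rm CATL}$ when $C_M\ge\sqrt{\log p}$, and for $\widehat B_J$ with every $C_M>0$.*

*If $n\to\infty$, all $p_m\to\infty$ and (A2) has probability tending to one, then $\|\widehat B^{\rm CATL}-B\|_F\to0$ in probability under (i), or whenever $\log p=o(n)$.*

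The restrictions arise because the algorithm compares $p$ noisy scores. The largest pure-noise score can be of order $\sqrt{\log(p)/n}$, and nothing in (A1)–(A7) keeps this small.

**Proposition 1.** *Let $M=2$, $q=1$, $\nu=5$ and $p_1=p_2$, and let the $X_i$ be independent random signs. With $e_r$ the coordinate vectors, take*

$$
B=\sum_{r\le R}e_r\otimes e_r,\qquad \Sigma_1=\Sigma_2=I+\sum_{r\le R}e_re_r^T .
$$

*Suppose $n\to\infty$ and $\log p\ge\sqrt n$, and put $h_0=\sqrt{\log(p)/n}$. Then (A1)–(A7) hold with $\Delta=1$, and (A2) has probability $1-O(1/n)$. Moreover, $\|\widehat B^{\rm CATL}-B\|_F\ge ch_0$*

*(a) with probability $1-O(1/n)$, if $R=1$ and $\log p\ge Cn$;*

*(b) with probability at least $c\min(h_0,1)$, if $R=2$.*

For these models, (1)–(2) with $C_M=\log n$ would give an error of order $\log(n)/\sqrt n$ outside an event of polynomially small probability. Part (a) contradicts this, and also contradicts the consistency asserted in [10, Corollary 1]. Part (b) contradicts it whenever $\log p\ge n^{1-o(1)}$. Hence the ranges (i) and (ii) cannot be enlarged, apart from the values of the constants.

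## 6. COMPARISON

### 6.1 The original analysis

The model, the estimator and the rate are due to [10]. The only earlier proof we know of is in the online supplement to that article. We were unable to consult it, so our comparison rests on the main text.

That text describes an argument showing that $\widehat\omega_i$ estimates $G_i$ up to a constant, an interpretation also found in [11]. It names the lack of exponential moments as a main difficulty. We instead compare $\|\widehat E_i\|^2$ with its own conditional mean. A residual is never split into an error and a least squares correction, so there are no cross terms to bound. No truncation or concentration inequality for heavy-tailed tensors is needed, and no result of [10] is used.

### 6.2 Other related methods

Ranking eigenvectors by envelope scores comes from [13] and, for tensors, [9]. The matrix $\widehat\Sigma_m$ is a multiple of the mode-wise spatial-sign scatter matrix of the residuals. Spatial-sign matrices for elliptical tensors are studied in [6] for graphical models and in [12] for multilinear principal components. In particular, [6] exploits their near-proportionality to the covariance in high dimensions. Both articles treat location models rather than regression residuals and score selection.

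Our remaining tools are classical: the net argument [8], the residual bound for eigenvectors that underlies [4], and an elementary small-ball estimate in the spirit of [2].

## 7. DISCUSSION

The rate of [10] rests on two bounds, one for $\widehat\Sigma_m$ and one for $\widehat B$ in a fixed direction. Neither requires an upper limit on $p$. Such a limit is needed only to rank the scores, and Proposition 1 shows that it is a feature of the estimator rather than of the proof. Like [10], we have split the sample and taken $\widetilde R$ as given. We make no claim about the unsplit estimator or a cross-validated rank.

## SUPPLEMENTARY MATERIALS

We may assume that $n$ exceeds a large constant, since otherwise the probability bounds are trivial.

### S1. The two estimators

**Lemma 2.** *Consider one batch, and put $\tau_m=p_m/\operatorname{tr}\Sigma_m$. There is an event $\mathcal E$, whose failure probability is at most $C/n$, such that*

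*(i) $P\big(\mathcal E,\ \|\widehat\Sigma_m-\tau_m\Sigma_m\|>C\varepsilon\big)\le2e^{-p_m}$ for each $m$;*

*(ii) $P\big(\mathcal E,\ \|u^T(\widehat B-B)\|>C(\sqrt{t/n}+\delta)\big)\le4e^{-t}$ for each fixed unit vector $u\in\mathbb R^p$ and each $t\ge1$.*

*Proof.* **Change of variables.** Write $\mathbb Y=B\mathbb X+ZD^{-1}$, where $D=\operatorname{diag}(\sqrt{G_i})$ and $Z$ is as in Lemma 1 and independent of $(\mathbb X,D)$. Put

$$
V=\mathbb XD,\qquad T=D^{-1}(I-H)D,\qquad \Omega=\operatorname{diag}\big(p/\|ZT_i\|^2\big),
$$

where $T_i$ is the $i$-th column of $T$. The residual matrix is $ZTD^{-1}$, so $W=D\Omega D$. Consequently

$$
\big(\sqrt{\widehat\omega_1}\widehat E_1,\dots,\sqrt{\widehat\omega_n}\widehat E_n\big)=ZT\Omega^{1/2},\qquad
\widehat B-B=Z\Omega V^T(V\Omega V^T)^{-1}.\tag{4}
$$

**The matrix $T$.** By (A6), $G_i^2$ and $G_i^{-1}$ have finite variances. Chebyshev's inequality gives $\sum_i(G_i^2+G_i^{-1})\le Cn$ except with probability $C/n$. Condition on any $(\mathbb X,D)$ that satisfies this and (A2). The eigenvalues of $VV^T$ then lie in $[c_3n,c_4n]$.

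For a unit vector $a\in\mathbb R^q$, (A3) and the Cauchy–Schwarz inequality give

$$
c_3n\le\sum_iG_i(a^TX_i)^2\le C\Big(\sum_iG_i^2\Big)^{1/2}\|\mathbb X^Ta\|\le C\sqrt n\,\|\mathbb X^Ta\|.
$$

Thus $\|(\mathbb X\mathbb X^T)^{-1}\|\le C/n$. It follows that $T_{ii}=1-H_{ii}\ge1/2$ and

$$
\|T\|\le1+\|\mathbb XD^{-1}\|_F\,\|(\mathbb X\mathbb X^T)^{-1}\|\,\|V\|\le C.
$$

In particular $1/2\le\|T_i\|\le C$. So the matrix

$$
\Omega_0=\operatorname{diag}\big(p/(\|T_i\|^2\operatorname{tr}\Sigma)\big),
$$

which is non-random under our conditioning, has diagonal entries in $[c,C]$.

**The weights.** Apply Lemma 1 with $L=I$, $A=T_i$ and $t=2\log n$. Since $\operatorname{tr}\Sigma\ge cp$, except with probability $2/n$ we have

$$
|\Omega_{ii}/(\Omega_0)_{ii}-1|\le C\delta\quad\text{for all }i.\tag{5}
$$

Let $\mathcal E$ be the event that (5) and the above conditions on $(\mathbb X,D)$ hold. Below, Lemma 1 is applied conditionally on $(\mathbb X,D)$ only, and its conclusion is then intersected with $\mathcal E$.

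**Proof of (i).** For a unit vector $v\in\mathbb R^{p_m}$, let $L=I\otimes v^T\otimes I$, with $v^T$ in mode $m$. By (4) and (5),

$$
np_{-m}\,v^T\widehat\Sigma_mv=\|LZT\Omega^{1/2}\|_F^2=(1+O(\delta))\,\|LZA\|_F^2,\qquad A=T\Omega_0^{1/2}.
$$

Here $\|A\|\le C$, $\|L\Sigma^{1/2}\|\le C$, and

$$
\|L\Sigma^{1/2}\|_F^2\,\|A\|_F^2=\frac{v^T\Sigma_mv\,\operatorname{tr}\Sigma}{\operatorname{tr}\Sigma_m}\cdot\frac{np}{\operatorname{tr}\Sigma}=np_{-m}\,\tau_m\,v^T\Sigma_mv .
$$

Lemma 1 with $t=4p_m$ therefore gives $|v^T(\widehat\Sigma_m-\tau_m\Sigma_m)v|\le C\varepsilon$ on $\mathcal E$, except with probability $2e^{-4p_m}$.

The unit sphere has a $1/4$-net of at most $9^{p_m}$ points, and every symmetric matrix $S$ satisfies $\|S\|\le2\max|v^TSv|$ over this net [8, Lemmas 5.2 and 5.4]. A union bound proves (i), because $9e^{-4}<e^{-1}$.

**Proof of (ii).** On $\mathcal E$ we have $\|(V\Omega V^T)^{-1}\|\le C/n$. By (4) and (5),

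$$
\|u^T(\widehat B-B)\|\le\frac Cn\Big(\|u^TZ\Omega_0V^T\|+\delta\sqrt n\,\|u^TZ\|\Big).
$$

Apply Lemma 1 with $L=u^T$, once with $A=\Omega_0V^T$ and once with $A=I$. Except with probability $4e^{-t}$, the two norms are at most $C\sqrt{nt}$ and $C(\sqrt n+\sqrt t)$. Since $\delta\le1$, this proves (ii). ∎

### S2. Proof of Theorem 1(a)–(c)

We work on the event that $\mathcal E$ holds in both batches and that the second batch satisfies $\|\widehat\Sigma_m-\tau_m\Sigma_m\|\le C\varepsilon$ for all $m$. Its failure probability is at most $C/n+2\sum_me^{-p_m}$.

Put $b_l=B^Tu_l$, $\xi_l=(\widehat B-B)^Tu_l$ and $\eta=\max_l\|\xi_l\|$. Since the $u_l$ are orthonormal,

$$
\|\widehat B_K-B\|_F^2=\sum_{l\in K}\|\xi_l\|^2+\sum_{l\notin K}\|b_l\|^2.\tag{6}
$$

The $u_l$ are independent of the first batch, so Lemma 2(ii) applies to each $\xi_l$.

**Eigenvectors.** Let $l\in J_r$, and let $\widehat\mu$ be the eigenvalue of $\widehat\Sigma_m/\tau_m$ belonging to $v=\widehat v_{ml_m}$. Weyl's inequality gives $|\widehat\mu-\lambda_{mr}|\le C\varepsilon$. Hence

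$$
\Delta\|v-P_{mr}v\|\le\|(\Sigma_m-\lambda_{mr}I)v\|\le\|\Sigma_m-\widehat\Sigma_m/\tau_m\|+|\widehat\mu-\lambda_{mr}|\le C\varepsilon .
$$

Telescoping over the modes yields

$$
\|u_l-\Pi_ru_l\|\le C\varepsilon\qquad(l\in J_r).\tag{7}
$$

The projections $\widehat\Pi=\sum_{l\in J}u_lu_l^T$ and $\Pi$ both have rank $\widetilde R$. So $\|(I-\widehat\Pi)\Pi\|_F^2$ and $\|(I-\Pi)\widehat\Pi\|_F^2$ both equal $\widetilde R-\operatorname{tr}(\Pi\widehat\Pi)$. Using $B=\Pi B$ and (7),

$$
\sum_{l\notin J}\|b_l\|^2=\|(I-\widehat\Pi)\Pi B\|_F^2\le\|B\|^2\sum_{l\in J}\|(I-\Pi)u_l\|^2\le C\varepsilon^2.\tag{8}
$$

**Part (a).** Combine (6), (8) and Lemma 2(ii) for the boundedly many $l\in J$.

**Selection.** If $l\in J\setminus\widehat J$, then some $l'\notin J$ has a score at least as large as that of $l$. Thus $\|b_l\|-\eta\le\|b_{l'}\|+\eta$, and (8) gives

$$
\|b_l\|\le2\eta+C\varepsilon\qquad(l\in J\setminus\widehat J).\tag{9}
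$$

Also, by Lemma 2(ii) and a union bound, for each $s\ge1$,

$$
\eta\le C(\sqrt{s/n}+\delta)\quad\text{except with probability }4pe^{-s}.\tag{10}
$$

**Part (b).** By (6), (8) and (9), $\|\widehat B_{\widehat J}-B\|_F\le C(\eta+\varepsilon)$. Apply (10) with $s=2t$, noting that $pe^{-2t}\le e^{-t}$.

**Part (c).** Here $\Pi_r=\gamma_r\gamma_r^T$. For $l\in J_r$, (7) shows that $u_l$ is within $C\varepsilon$ of $\pm\gamma_r$. Since $B^T\gamma_r=\alpha_r$, we get $\|b_l\|\ge c_5-C\varepsilon$. Apply (10) with $s=cn$ for a small $c$. Then (9) is impossible, so $\widehat J=J$ and part (a) applies. ∎

### S3. Repeated eigenvalues: Theorem 1(d) and Corollary 1

Put $h=\sqrt{\log(np)/n}$. If $h\le\varepsilon$, part (b) with $\max\{t,\log(np)\}$ in place of $t$ already gives (3).

Suppose $h>\varepsilon$. By (10), $\eta\le Ch$ except with probability $4/n$. By (9), $\widehat J\ne J$ then forces $\|b_l\|\le Ch$ for some $l\in J$. In view of part (a), it suffices to show that this has probability at most $Ch^{1/M}$ for each fixed $l\in J_r$.

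Let $\theta_m$ be the unit vector in the direction of $P_{mr}\widehat v_{ml_m}$. If that vector is zero, draw $\theta_m$ uniformly from the unit sphere of the range of $P_{mr}$. Let $F(\theta_1,\dots,\theta_M)$ be the first coordinate of $B^T\bigotimes_m\theta_m$. By (7), $u_l$ is within $C\varepsilon$ of $\bigotimes_m\theta_m$. Hence $\|b_l\|\le Ch$ implies $|F(\theta_1,\dots,\theta_M)|\le Ch$, with a larger constant.

Let $O_m$ be any orthogonal matrix that is the identity on the kernel of $P_{mr}$. Replacing $Z$ by $(\bigotimes_mO_m)Z$ in the second batch preserves its law and leaves $\Omega$ unchanged. By (4), it sends each $\widehat\Sigma_m$ to $O_m\widehat\Sigma_mO_m^T$. Therefore, given $(\mathbb X,D)$, the $\theta_m$ are independent and uniform on the unit spheres of the ranges of the $P_{mr}$. These ranges have dimension at most $R$, so

$$
P\big(|a^T\theta_m|<y\|a\|\big)\le Cy
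$$

for every $y>0$ and every $a$ in the range of $P_{mr}$.

Now put $F_m=|F(\theta_1,\dots,\theta_m,\gamma_{m+1,r},\dots,\gamma_{Mr})|$, so that $F_0=\alpha_{r1}\ge c_5$. Given $\theta_1,\dots,\theta_{m-1}$, multilinearity gives $F_m=|a^T\theta_m|$ for a vector $a$ in the range of $P_{mr}$ with $\|a\|\ge|a^T\gamma_{mr}|=F_{m-1}$. Hence $P(F_m<yF_{m-1})\le Cy$, and so

$$
P(F_M<c_5y^M)\le CMy.
$$

Taking $y$ to be a suitable multiple of $h^{1/M}$ proves (d). ∎

*Proof of Corollary 1.* If $C_M<1$, then (2) is vacuous for large $C_3$. Otherwise take $t=C_M^2$, so that $e^{-t}\le e^{-C_M}$. Under (i), with $c$ half the constant in part (c), we have $\rho\le C/n$. Under (ii), part (d) gives $\rho=O(n^{-\kappa/(2M)})$. The two statements without an upper limit on $p$ are parts (b) and (a). For consistency, take $t=\log n$ in part (c), or $t=\log(np)$ in part (b). ∎

### S4. Proof of Proposition 1

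The assumptions are immediate, with Chebyshev's inequality for (A2). Moreover $h_0\ge n^{-1/4}$, $\varepsilon=O(n^{-1/2})$ and $\delta=o(n^{-1/2})$. Every exceptional event in this proof has probability $O(1/n)$, unless stated otherwise.

Condition on the second batch and on $(\mathbb X,D)$ from the first. The variables $g_l=u_l^TZ\Omega_0V^T$ are jointly Gaussian with covariance at least $cnI_p$. They can thus be written as independent $N(0,cn)$ variables plus an independent vector. An interval of given length has the largest $N(0,1)$ mass when it is centered at zero. Hence, for large $p$,

$$
P\Big(\max_l|g_l|\le\sqrt{cn\log p}\Big)\le P\big(|N(0,1)|\le\sqrt{\log p}\big)^p\le\exp(-p^{1/3}).
$$

By (5), Lemma 1 and a union bound, simultaneously for all $l$,

$$
|u_l^TZ(\Omega-\Omega_0)V^T|\le C\delta\sqrt n\big(\sqrt n+\sqrt{\log(np)}\big)=o\big(\sqrt{n\log p}\big).
$$

Since $V\Omega V^T\le Cn$, (4) gives $\eta\ge c_*h_0$ for a constant $c_*>0$.

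On the other hand, $\max_{l\in J}|\xi_l|=o(h_0)$ by Lemma 2(ii) with $t=\log n$. Also $\max_{l\notin J}|b_l|=o(h_0)$ by (8). So the largest score outside $J$ is at least $(c_*-o(1))h_0$.

Suppose that $|b_l|\le c_*h_0/2$ for some $l\in J$. The score of this $l$ is then smaller than the largest score outside $J$. Thus $\widehat J\ne J$, and $\widehat J$ contains an index $l'\notin J$ attaining that largest score. By (6), the error is at least $|\xi_{l'}|\ge c_*h_0/2$.

If $R=1$, then $|b_l|\le1\le c_*h_0/2$ once $\log p\ge Cn$. This proves (a).

If $R=2$, put $P_0=e_1e_1^T+e_2e_2^T$. For $l\in J$ we have $b_l=(P_0\widehat v_{1l_1})^T(P_0\widehat v_{2l_2})$, so $|b_l|\le|\theta_1^T\theta_2|$. By Section S3, $\theta_1$ and $\theta_2$ are independent and uniform on a circle. Therefore $P(|b_l|\le x)\ge(2/\pi)\min(x,1)$ for $x>0$. Taking $x=c_*h_0/2$ proves (b). ∎

**Remark 1.** The constants cannot be uniform in $\Delta$. In the example with $R=2$, the matrix $(b_l)_{l\in J}$ is, by (7) and rotation invariance, within $O(\varepsilon)$ of a uniformly distributed $2\times2$ orthogonal matrix. With probability bounded away from zero, all four entries exceed $1/3$ in absolute value. By (6), every $\widehat B_K$ with $|K|=2$ then has error at least $1/3$.

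For fixed $n$ and $p$, the law of the data is continuous in total variation as a function of the $\Sigma_m$. The same conclusion therefore holds after adding a sufficiently small positive multiple of $e_1e_1^T$ to each $\Sigma_m$. In the perturbed model the signal eigenvalues are simple and $\widetilde R=2$, so (1) fails when the gap shrinks fast enough.
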